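# Maximizing Social Visibility With a Number of Samples Independent of the Quota

Claude

*Autonomous unpublished manuscript*

***Abstract*—A requester in an online social network (OSN) may invite $m$ of $N$ candidates to follow her. She wants to maximize her visibility without asking who belongs to any candidate's audience. Zheng, Xie and Lui showed that $m$ calls to a best-candidate oracle with error $\epsilon$ give an expected improvement of at least $(1-1/e)\mathrm{OPT}-m\epsilon$. We obtain this guarantee for the worst-case sampling cost of one call, up to a constant factor. Given independent unbiased samples of marginal gains with a known variance bound $\sigma^2$, our algorithm draws an expected total of $O(N(1+\sigma^2/\epsilon^2))$ samples. For $N\ge 64m$, this is optimal among algorithms that rely only on the variance bound. When marginal gains are exact, a second algorithm always returns a $(1-1/e)$-approximation and makes $O(N)$ queries in expectation. At this ratio, the best earlier bounds known to us are $O(Nm)$ for a guarantee that always holds and $O(N\log m)$ for a guarantee in expectation. Both algorithms apply to every normalized monotone submodular objective. The constants are large, and the improvements are asymptotic.**

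***Index Terms*—Approximation algorithms, KMV sketch, sample complexity, social visibility, submodular maximization.**

## I. Introduction

A user of an OSN becomes visible to more people when she gains well-connected followers. Zheng, Xie and Lui [1] formulated the choice of $m$ new followers as the VisMAX-A problem, in which queries about the members of a user's audience are forbidden. Their algorithm AdaExp asks an oracle for a nearly best candidate in each of $m$ rounds. Their main theorem [1, Theorem 2] states that an oracle with expected error $\epsilon$ yields

$$\mathbb E[\Delta(\mathcal M)]\ge(1-1/e)\,\mathrm{OPT}-m\epsilon, \tag{1}$$

where $\Delta(\mathcal M)$ is the improvement in visibility and $\mathrm{OPT}$ is its optimum. The oracle works from noisy samples of marginal gains, computed from hashed sketches.

The objective is a coverage function, and no polynomial-time algorithm for maximum coverage has a larger constant ratio unless P = NP [3]. The additive loss, however, is governed by the number of samples. Three examples show where samples are spent.

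Example 1: Every call to the oracle of [1] samples every remaining candidate. AdaExp therefore uses $\Omega(Nm)$ samples even when they are exact. This is also the cost of the classical greedy algorithm [2].

Example 2: A round can instead inspect $cN/m$ random candidates [7], [8]. If only $m$ candidates are good, it misses all of them with probability about $e^{-c}$. The greedy analysis has a relative slack of order $1/m$ above $1-1/e$. Absorbing the misses into this slack takes $c$ of order $\log m$.

Example 3: With noisy samples, one of many poor candidates may look good by chance. Giving every candidate a confidence interval that rules this out costs a further logarithmic factor.

These examples lead to three questions. *(1) Can the ratio $1-1/e$ be reached by inspecting each candidate only a constant number of times on average? (2) Can noise be handled without a logarithmic overhead? (3) With exact gains, can the guarantee hold on every run at the same cost?* We answer all three affirmatively. Our contributions are:

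- We design DescExp, which tests random candidates against a slowly descending bar. It satisfies (1) with $O(N)$ tests in total. The same lower bound on $\Delta(\mathcal M)$ also holds with probability $0.99$ (Theorem 1).
- For exact gains, we design CertExp, which certifies its own output. It always attains a ratio above $1-1/e$ and makes $O(N)$ queries in expectation (Theorem 2). This improves the best zero-error bound known to us by a factor of order $m$.
- Given independent unbiased samples of variance at most $\sigma^2$, we implement all the tests with $O(N(1+\sigma^2/\epsilon^2))$ samples in expectation (Theorem 3). Sketches supply such samples under the anonymity requirement of [1].
- We prove a matching lower bound for $N\ge64m$, in the worst case over objectives and samplers (Theorem 4).

Section II states the model. Section III presents the algorithms, and Section IV implements their tests. Section V gives the lower bound and comparisons, and Section VI gives applications. Sections VII and VIII discuss related work and conclude. The main proofs are in the Appendix.

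## II. Model & Problem Formulation

### A. The Social Visibility Model

The network has $U$ users. Let $r$ be the requester, let $\mathcal P$ be her set of $N$ candidates, and let $1\le m\le N$ be her quota. Write $A_r$ for her visible set. For $x\in\mathcal P$, write $A_x$ for the set of users to whom a new link from $x$ would make her visible. By [1, Lemma 1], inviting $\mathcal M\subseteq\mathcal P$ improves her visibility by

$$\Delta(\mathcal M)=\Big|\Big(\bigcup_{x\in\mathcal M}A_x\Big)\setminus A_r\Big|.$$

The marginal gain is $\delta(x,\mathcal S)=\Delta(\mathcal S\cup\{x\})-\Delta(\mathcal S)$. Let $\mathcal M^*$ be an optimal set of size at most $m$, and let $\mathrm{OPT}=\Delta(\mathcal M^*)$. We write $y_+=\max\{y,0\}$.

Our algorithms use only that $\Delta$ is normalized, monotone and submodular. That is, $\Delta(\emptyset)=0$, and $\delta(x,\mathcal S)\ge\delta(x,\mathcal S')\ge0$ whenever $\mathcal S\subseteq\mathcal S'$. These properties give the standard inequality [2]

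$$\mathrm{OPT}\le\Delta(\mathcal S)+\sum_{x\in\mathcal M^*}\delta(x,\mathcal S)\qquad\text{for every }\mathcal S. \tag{2}$$

### B. The Sampling Problem

Query anonymity [1, Definition 4] forbids queries about the members of a visible set. As in [1], the requester receives only numerical estimates of marginal gains from a trusted server.

Definition 1 (sampler): A $\sigma$-sampler takes a set $\mathcal S$ with $|\mathcal S|<m$ and a candidate $x\notin\mathcal S$. It returns a random number with mean $\delta(x,\mathcal S)$ and variance at most $\sigma^2$. The law of this number depends only on $(x,\mathcal S)$, and different calls use independent randomness. The sampler is *exact* if $\sigma=0$.

Problem 1: Given $\sigma$, $\epsilon$ and a $\sigma$-sampler, find a set $\mathcal M$ with $|\mathcal M|\le m$ that satisfies (1), using as few samples as possible.

Remark: The set $\mathcal S$ may be tentative. The sampler of Section IV-B does not need its members to have established links.

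**Idea of our approach.** We admit a random candidate whenever her gain exceeds a bar, and we lower the bar slightly after every test. Lowering the bar is harmful only when $m$ times the bar is smaller than the value still missing. In that case, (2) shows that some candidates exceed the bar, and random tests collect their surplus. Both the harm and the expected surplus are controlled by the same quantity. A descent of $O(N)$ steps therefore pays for itself.

## III. Algorithmic Framework

In this section we assume access to threshold tests, which we call probes. Section IV builds them from samples.

### A. Design of the Algorithmic Framework

Definition 2 (probe oracle): A call $\texttt{Probe}(x,\mathcal S,\lambda)$ has a random value $v$. It *accepts* and reports $v$ if $v>\lambda$. Otherwise it rejects and need not report $v$. Write $\delta=\delta(x,\mathcal S)$. The oracle is *$\zeta$-accurate* if the following hold for every adaptive sequence of probes and every $y>0$.

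- **(P1)** Given the past, a probe satisfies $\Pr[\delta-v>y]\le\zeta^2/y^2$. If $\delta>\lambda$, it accepts with probability at least $2/3$.
- **(P2)** Let $e_i=|v-\delta|$ for the $i$-th accepted probe, with $e_i=0$ if there is none. Then $\Pr[e_i>y]\le16\zeta^2/y^2$.

Remark: An exact sampler gives a $0$-accurate oracle, with $v=\delta$. Integrating the tails in (P1) and (P2) gives

$$\mathbb E(\delta-v)_+\le2\zeta,\qquad \mathbb E e_i\le8\zeta,\qquad \mathbb E(e_i-y)_+\le16\zeta^2/y. \tag{3}$$

Each run of Algorithm 1 or 2 uses a fresh copy of the oracle.

Algorithm 1 estimates $\mathrm{OPT}$ within a constant factor. It adapts the one-pass rule of [5], [6] to noisy values and to sets of size at most $m$.

**Algorithm 1: Scale.**

```
Λ ← mζ;  B ← ∅
for each x ∈ P do
    if Probe(x, B, Λ/m) accepts with value v then
        Λ ← Λ + v;  B ← B ∪ {x}
        if |B| = m then B ← ∅
return Γ ← 5Λ
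```

Lemma 1: Call $\Gamma$ *good* if $\mathrm{OPT}\le\Gamma\le43\,\mathrm{OPT}$. With a $\zeta$-accurate oracle,

$$\mathrm{OPT}\cdot\Pr[\Gamma\text{ is not good}]\le518\,m\zeta.$$

If $\zeta=0$, then $\Gamma$ is always good.

**The DescExp algorithm.** DescExp runs Algorithm 1 and then Algorithm 2, with

$$L=10^7N,\qquad \lambda_t=\Big(1-\frac tL\Big)\frac{\Gamma}{m}\quad(0\le t\le L).$$

We have not optimized the constants.

**Algorithm 2: Descend($\Gamma$).**

```
S ← ∅
for each x ∈ P, while |S| < m, do              // sweep
    if Probe(x, S, λ_0) accepts then S ← S ∪ {x}
for t = 1, ..., L, while |S| < m, do           // descent
    draw x uniformly from P
    if x ∉ S and Probe(x, S, λ_t) accepts then S ← S ∪ {x}
return M ← S
```

### B. Theoretical Guarantee

Let $\mathcal S_t$ be the set at the start of descent step $t$. All sums over $t$ range over the executed descent steps.

A candidate admitted with true gain $\delta$ at bar $\lambda$ has *surplus* $(\delta-\lambda)_+$ and *deficit* $(\lambda-\delta)_+$. Let $G^+$ and $G^-$ be the total surplus and total deficit in a run of Algorithm 2. For a target value $V$, define

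$$z_t(V)=\big(V-\Delta(\mathcal S_t)-m\lambda_t\big)_+,\qquad Z(V)=\sum_t z_t(V).$$

Lemma 2: In every run of Algorithm 2, every $V\le\Gamma$ with $R=V-\Delta(\mathcal M)>0$ satisfies

$$R\le\Big(\frac1e-\frac1{14m}\Big)V+\frac{5\Gamma}{LR}\,Z(V)-\frac{G^+}{e}+G^-.$$

Remark: The term containing $Z(V)$ is the cost of lowering the bar, and the surplus offsets it. The lemma is deterministic, so $V$ may be chosen after the run.

Next we compare the collected surplus with the available surplus,

$$Y_t=\sum_{x\in\mathcal P}\big(\min\{\delta(x,\mathcal S_t),\lambda_0\}-\lambda_t\big)_+.$$

Let $E_0$ be the sum of $(\delta-v)_+$ over the sweep probes of members of $\mathcal M^*$.

Lemma 3: Fix $\Gamma>0$ and run Algorithm 2 with a $\zeta$-accurate oracle.

1. Every executed step satisfies $\mathrm{OPT}-E_0\le\Delta(\mathcal S_t)+m\lambda_t+Y_t$.
2. There is a random variable $\Xi\ge0$, with $\Pr[\Xi>y]\le e^{-y}$ for all $y\ge0$, such that $\sum_tY_t\le3N(G^++\lambda_0\Xi)$.
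3. $\mathbb E[G^-+E_0]\le10m\zeta$.

To state the guarantee, let

$$\alpha_m=1-\frac1e+\frac1{28m}.$$

**Theorem 1:** Let $\epsilon\ge0$ and $\zeta=10^{-5}\epsilon$. With a $\zeta$-accurate oracle, DescExp makes at most $L+2N=O(N)$ probes. Its output has size at most $m$ and satisfies

$$\mathbb E[\Delta(\mathcal M)]\ge\alpha_m\mathrm{OPT}-m\epsilon,$$

$$\Pr\big[\Delta(\mathcal M)\ge(1-1/e)\mathrm{OPT}-m\epsilon\big]\ge0.99.$$

Remark: Theorem 1 implies (1) with a probe bound that does not depend on $m$. Its ratio exceeds $1-1/e$, although it is below the ratio $1-(1-1/m)^m$ of the exact greedy algorithm.

### C. A Guarantee on Every Run

With exact gains, $E_0=0$. One scan of the candidates then computes $Y_t$ and gives an upper bound on $\mathrm{OPT}$ by Lemma 3. Scanning at every step would be too expensive. Algorithm 3 instead scans at one random step, chosen with weights that require no further queries.

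**Algorithm 3: Certified Expansion (CertExp).**

```
Γ ← Scale, with ζ = 0
repeat
    M ← Descend(Γ);  V ← Δ(M)/α_m
    if V ≥ Γ then return M
    if Z(V) > 0 then
        draw an executed step t with probability z_t(V)/Z(V)
        compute Y_t with at most N queries
        if Y_t ≤ z_t(V) then return M
```

**Theorem 2:** With an exact sampler, every set returned by CertExp has size at most $m$ and satisfies

$$\Delta(\mathcal M)\ge\alpha_m\mathrm{OPT}\ge(1-1/e)\,\mathrm{OPT}.$$

CertExp makes $O(N)$ queries in expectation. For every $p\in(0,1/2]$, it stops within $O(N\log(1/p))$ queries with probability at least $1-p$.

Remark: The values $\Delta(\mathcal M)$ and $\Delta(\mathcal S_t)$ are sums of reported gains, so they are known after the run.

## IV. Query Oracle Design

### A. Key Idea of Query Oracle Design

A probe consists of stages of increasing precision and stops at its first failed stage. Later stages are more lenient, an idea taken from the biased-coin algorithm of Grossman and Moshkovitz [14]. A candidate is then either likely to fail early or, having survived, likely to be accepted. The number of stages grows with the length of the current streak of rejections. This controls false acceptances, and the streak pays for the acceptance that ends it.

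### B. Generating One Sample via KMV Sketch

We use the k-minimum values (KMV) interface of [1], with sketch size $k\ge3$ and ideal hashing. For each sample, a fresh hash function assigns independent uniform values in $(0,1)$ to the users. Every $u\in\mathcal S\cup\{x,r\}$ sends the server the $k$ smallest hash values of $A_u$, or all of them if there are fewer.

Let $q$ be the $k$-th smallest distinct value received, with $q=1$ if fewer than $k$ arrive. Let $C$ count the values strictly below $q$ that occur in the sketch of $x$ and in no other sketch. The server reports $\hat\delta=C/q$.

Lemma 4: Let $\nu=\big|\bigcup_{u\in\mathcal S\cup\{x,r\}}A_u\big|$. Then

$$\mathbb E\hat\delta=\delta(x,\mathcal S),\qquad \operatorname{Var}\hat\delta\le\frac{\delta(x,\mathcal S)\,\nu}{k-2}.$$

Remark: This is a standard estimator [13]. Users send the same messages as in [1], and the requester receives only a number. Query anonymity is therefore preserved in the same sense.

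### C. Testing a Candidate From Samples

Fix $\zeta>0$. For $s\ge1$, set

$$b=\lceil1+\sigma^2/\zeta^2\rceil,\qquad w_s=2^{-s}\zeta,\qquad c_s=2\zeta-3w_s.$$

The *index* of a probe is one plus the number of rejections since the last acceptance, or since the start if there has been none.

**Algorithm 4: Probe($x,\mathcal S,\lambda$).**

```
n ← index of this probe;  d ← 1 + ⌊log_16 n⌋
for s = 1, ..., d do
    X_s ← mean of 16^s · b fresh samples of δ(x, S)
    if X_s + c_s ≤ λ then reject and stop
accept with value v = min_{s ≤ d} (X_s + c_s)
```

For a rejected probe, we define $v$ by the same formula, imagining that the remaining stages are drawn.

Lemma 5: Algorithm 4 is $\zeta$-accurate. Any adaptive sequence of at most $Q$ probes draws at most $188\,bQ$ samples in expectation.

Combining Lemma 5 with Theorem 1 gives our sample bound.

**Theorem 3:** Let $\Delta$ be normalized, monotone and submodular, and let $\epsilon>0$. Given $\sigma$ and a $\sigma$-sampler, DescExp with Algorithm 4 and $\zeta=10^{-5}\epsilon$ satisfies both guarantees of Theorem 1. Its expected total number of samples is

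$$O\big(N(1+\sigma^2/\epsilon^2)\big).$$

Remark: The hidden constant is absolute. The samples need not be bounded, and no gaps between candidates are assumed.

## V. Performance Evaluation

Our evaluation is analytical.

### A. A Matching Lower Bound

**Theorem 4:** Let $N\ge64m$, $\epsilon>0$ and $\sigma\ge0$. Suppose that an algorithm accesses the objective only through a sampler and satisfies (1) for every nonnegative additive objective and every $\sigma$-sampler. Then its worst-case expected number of samples is $\Omega(N(1+\sigma^2/\epsilon^2))$.

Remark: With $m=1$, the bound applies to a single call of the best-candidate oracle of [1]. Theorem 3 thus solves the whole problem at the worst-case cost of one call, up to a constant factor. The lower bound uses Gaussian noise, and we do not claim it for KMV samples in particular.

### B. Comparison With Earlier Algorithms

Table I compares the costs of reaching $1-1/e$ with exact gains. The algorithms of [5]–[8] are stated for the ratio $1-1/e-\eta$. Their costs are $O(N/\eta)$ in [5], [6] and $O(N\log(1/\eta))$ in [7], [8]. We list them with $\eta$ of order $1/m$, the slack available in the greedy analysis.

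TABLE I. QUERIES FOR THE RATIO $1-1/e$

| Algorithm | The ratio holds | Queries |
|---|---|---|
| Greedy [2], exact AdaExp [1] | always | $O(Nm)$ |
| Threshold greedy [5], [6] | always | $O(Nm)$ |
| Stochastic greedy [7], [8] | in expectation | $O(N\log m)$ |
| **DescExp** | in expectation, and with probability $0.99$ | $O(N)$ |
| **CertExp** | always | $O(N)$ in expectation |

## VI. Application of Our Framework

### A. Application to VisMAX-A

Suppose that every queried set has at most $K$ members. One can always take $K=U$. In Lemma 4 we have $\delta\le K$ and $\nu\le\min\{U,(m+1)K\}$, so Theorem 3 gives the following.

Corollary 1: With a known bound $K$, ideal hashing and sketch size $k\ge3$, DescExp preserves query anonymity and satisfies $\mathbb E[\Delta(\mathcal M)]\ge\alpha_m\mathrm{OPT}-m\epsilon$. Its expected number of KMV samples is

$$O\Big(N+\frac{NK\min\{U,mK\}}{k\epsilon^2}\Big).$$

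If $\epsilon\le\mathrm{OPT}/(28m^2)$, then $\mathbb E[\Delta(\mathcal M)]\ge(1-1/e)\mathrm{OPT}$.

Remark: With the hardness bound $NU^2$ proposed in [1], the oracle guarantee there needs $\Omega(NU^2)$ samples in a round with $N$ candidates. For $\epsilon\ge1$, Corollary 1 needs $O(N+NU^2/(k\epsilon^2))$ samples for the entire selection. The gap-dependent bound of [1] can be smaller on particular instances or for very small $\epsilon$. In both methods, one sample involves up to $m+1$ users.

### B. Application to Submodular Maximization

A marginal gain is a difference of two function values, so Theorem 2 applies to the usual value oracle.

Corollary 2: There is a zero-error randomized $(1-1/e)$-approximation algorithm for maximizing a normalized monotone submodular function on $N$ elements under a cardinality constraint. It makes $O(N)$ value queries in expectation, all on feasible sets.

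## VII. Related Work

**Application perspective.** The problem, the sketch interface and guarantee (1) are due to Zheng, Xie and Lui [1]. Sampling and sketching give $(1-1/e-\eta)$-approximations for coverage [18] and for influence maximization [19], where the algorithm has access to the underlying set system or graph. Differentially private coverage algorithms [20], [21] protect individuals against inference from the output. That requirement differs from query anonymity, and we do not claim it.

**Methodology perspective.** The closest results are the linear-query algorithms of [5]–[8], whose costs grow as the ratio approaches $1-1/e$. Descending thresholds appear in the work of Badanidiyuru and Vondrák [4]. The unconstrained distorted greedy algorithm of Harshaw et al. [9] also tests one random element per step against a slowly changing criterion. It attains the coefficient $1-1/e$ with $O(N)$ queries for a submodular function minus a linear cost, without a cardinality constraint. Upper bounds derived from (2) have long been used to assess solutions [17]. Our additions are the potential argument of Lemma 2 and the random choice of the step at which to certify.

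For noisy gains, Singla et al. [10] combine greedy selection with adaptive sampling, and Chen et al. [11] use threshold greedy. Fourati et al. [12] use stochastic greedy in a bandit setting. These analyses assume bounded or sub-Gaussian noise and carry logarithmic factors. Median elimination [15] avoids the factor $\log N$ for a single selection, but combining it with stochastic greedy retains the factor $\log m$ of Example 2. Our probes build on [14], and our lower bound uses a standard change of measure [16].

## VIII. Conclusion

For $N\ge64m$, the worst-case expected number of bounded-variance samples needed for guarantee (1) is $\Theta(N(1+\sigma^2/\epsilon^2))$. With exact gains, an expected linear number of queries suffices both to attain the ratio $1-1/e$ and to certify it. We do not know whether a deterministic algorithm can do the same, or whether the constants can be made practical.

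## Appendix

### A. Proof of Lemma 1

Let $v_i$ and $\delta_i$ be the value and true gain of the $i$-th accepted probe, and let $\Lambda$ be the final total. Define

$$E_1=\sum_i(e_i-v_i/2)_+.$$

Let $E_2$ be the sum of $(\delta-v)_+$ over the probes of members of $\mathcal M^*$. Both quantities vanish if $\zeta=0$.

Each acceptance multiplies the running total by at least $1+1/m$, so $v_i\ge\zeta(1+1/m)^{i-1}$. For $\zeta>0$, (3) gives

$$\mathbb EE_1\le\sum_{i\ge1}32\zeta(1+1/m)^{1-i}\le64m\zeta,\qquad \mathbb EE_2\le2m\zeta.$$

*Lower bound on $\Lambda$.* Let $\mathcal A$ be the set of all accepted candidates. Submodularity gives

$$\Delta(\mathcal A)\le\sum_i\delta_i\le\tfrac32\Lambda+E_1.$$

Each $x\in\mathcal M^*\setminus\mathcal A$ was rejected against a subset of $\mathcal A$, at a bar of at most $\Lambda/m$. Hence $\sum_{x\in\mathcal M^*}\delta(x,\mathcal A)\le\Lambda+E_2$. By (2),

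$$\mathrm{OPT}\le\tfrac52\Lambda+E_1+E_2.$$

*Upper bound on $\Lambda$.* Let $I$ index the last $m$ acceptances, or all of them if there are fewer. Since $m$ acceptances at least double the total,

$$\Lambda\le m\zeta+2\sum_{i\in I}v_i.$$

The acceptances in $I$ belong to at most two successive sets $B$, each of size at most $m$. Thus $\sum_{i\in I}\delta_i\le2\,\mathrm{OPT}$. Also, $v_i\le\delta_i+e_i$ implies $v_i\le2\delta_i+2(e_i-v_i/2)_+$. Therefore

$$\Lambda\le m\zeta+8\,\mathrm{OPT}+4E_1.$$

Put $E=m\zeta+4E_1+E_2$. If $E\le\mathrm{OPT}/2$, the two bounds show that $\Gamma=5\Lambda$ is good. This always holds when $\zeta=0$. In general $\mathbb EE\le259m\zeta$, and Markov's inequality finishes the proof. ∎

### B. Proof of Lemma 2

Let $a=m+1/4$ and $\beta=1-1/a$. Then $\beta^{m-1}\ge1/e$, since $\beta\ge1-1/m$. Convexity of $1/y$ gives $\ln\frac a{a-1}\ge\frac1{a-1/2}$, so

$$\beta^m\le e^{-1-1/(4m)}\le\frac1e\Big(1-\frac1{4m+1}\Big)\le\frac1e-\frac1{14m}. \tag{4}$$

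For a residual value $\rho$, a number $j$ of free places and a bar $\lambda\ge0$, define

$$W(\rho,j,\lambda)=\max_{0\le i\le j}T_i,\qquad T_i=\beta^{j-i}(\rho-i\lambda),$$

where $i$ ranges over integers. Direct calculation gives

$$T_i-T_{i-1}=\beta^{j-i}\Big(\frac{\rho-(i-1)\lambda}{a}-\lambda\Big). \tag{5}$$

We follow $W$ through the run, with $\rho=V-\Delta(\mathcal S)$ and $j=m-|\mathcal S|$.

*Start.* Since $V\le m\lambda_0$, every difference in (5) is nonpositive. Hence $W=\beta^mV$.

*Admission.* Suppose that a candidate with gain $\delta$ is admitted at bar $\lambda$. Shifting the index gives

$$W(\rho-\delta,j-1,\lambda)=\max_{1\le i\le j}\big[T_i-\beta^{j-i}(\delta-\lambda)\big].$$

Here $1/e\le\beta^{j-i}\le1$. So $W$ changes by at most $(\lambda-\delta)_+-(\delta-\lambda)_+/e$.

*Lowering the bar.* At the start of step $t$, the bar falls by $\Gamma/(mL)$. Let $i$ be the smallest maximizer at the new bar $\lambda_t$. Evaluating the same index at the old bar shows that $W$ rises by at most $i\Gamma/(mL)$.

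If $i\ge1$, then $T_i>T_{i-1}$, and (5) gives $\rho>(a+i-1)\lambda_t$. Consequently

$$z_t(V)=\rho-m\lambda_t>(i-3/4)\lambda_t\ge i\lambda_t/4.$$

Using $i\le m$, we obtain

$$i\rho=i\,z_t(V)+mi\lambda_t\le5m\,z_t(V).$$

Monotonicity gives $\rho\ge R$. So $W$ rises by at most $5\Gamma z_t(V)/(LR)$. This bound also holds when $i=0$.

*End.* The run ends with $j=0$ or $\lambda=0$. In either case $W\ge T_j=R$.

Summing all the changes and applying (4) proves the lemma. ∎

### C. Proof of Lemma 3

*Part 1.* If a descent step is executed, the sweep was completed. Each $x\in\mathcal M^*$ was then either admitted or rejected with $v\le\lambda_0$. By submodularity,

$$\sum_{x\in\mathcal M^*}(\delta(x,\mathcal S_t)-\lambda_0)_+\le E_0.$$

Moreover,

$$\sum_{x\in\mathcal M^*}\min\{\delta(x,\mathcal S_t),\lambda_0\}\le m\lambda_t+Y_t.$$

Add these inequalities and apply (2).

*Part 2.* If step $t$ admits $x$, let $g_t=(\min\{\delta(x,\mathcal S_t),\lambda_0\}-\lambda_t)_+$. Otherwise let $g_t=0$. For steps that are not executed, set $g_t=Y_t=0$.

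We have $0\le g_t\le\lambda_0$ and $\sum_tg_t\le G^+$. The past determines $Y_t$, and (P1) gives $\mathbb E[g_t\mid\text{past}]\ge2Y_t/(3N)$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb E\big[e^{-g_t/\lambda_0}\mid\text{past}\big]\le e^{-Y_t/(3N\lambda_0)}.$$

Iterating over the $L$ steps gives $\mathbb Ee^X\le1$, where

$$X=\frac1{\lambda_0}\Big(\frac1{3N}\sum_tY_t-G^+\Big).$$

Take $\Xi=X_+$ and apply Markov's inequality.

*Part 3.* An accepted probe has $v>\lambda$, so its deficit is at most $|v-\delta|$. There are at most $m$ acceptances. By (3), $\mathbb EG^-\le8m\zeta$ and $\mathbb EE_0\le2m\zeta$. ∎

### D. Proof of Theorem 1

The size and probe bounds are immediate. Assume $\mathrm{OPT}>m\epsilon$, since both guarantees are trivial otherwise.

Condition on a good $\Gamma$. Take $V=\mathrm{OPT}-E_0$ and $R=V-\Delta(\mathcal M)$. Lemma 3 gives $z_t(V)\le Y_t$, and hence $Z(V)\le3N(G^++\lambda_0\Xi)$.

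Suppose that $R\ge\mathrm{OPT}/4$. Then $5\Gamma/(LR)\le860/L$. Using $L=10^7N$ and $\lambda_0\le43\,\mathrm{OPT}/m$, we get

$$\frac{5\Gamma}{LR}Z(V)\le\frac{2580}{10^7}(G^++\lambda_0\Xi)\le\frac{G^+}{e}+\frac{\Xi}{90m}\mathrm{OPT}.$$

Lemma 2 now gives

$$R\le\Big(\frac1e-\frac1{14m}+\frac{\Xi}{90m}\Big)\mathrm{OPT}+G^-.$$

This also holds when $R<\mathrm{OPT}/4$, because $1/e-1/14>1/4$. Thus, whenever $\Gamma$ is good,

$$\Delta(\mathcal M)\ge\Big(1-\frac1e+\frac1{14m}-\frac{\Xi}{90m}\Big)\mathrm{OPT}-G^--E_0. \tag{6}$$

*Expectation.* We have $\mathbb E\Xi\le1$ and $1/14-1/90\ge1/28$. By Lemma 3, the conditional mean of $\Delta(\mathcal M)$ is at least $\alpha_m\mathrm{OPT}-10m\zeta$. By Lemma 1, removing the conditioning loses at most $518m\zeta$. Finally, $528\zeta\le\epsilon$.

*Probability.* By (6), the second guarantee can fail only in one of three events.

- $\Gamma$ is not good. This has probability at most $518\cdot10^{-5}$, since $\mathrm{OPT}>m\epsilon$.
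- $\Xi>6$. This has probability at most $e^{-6}$.
- $G^-+E_0>m\epsilon$. This has probability at most $10^{-4}$, by Markov's inequality if $\epsilon>0$ and trivially if $\epsilon=0$.

These probabilities sum to less than $0.01$. ∎

### E. Proof of Theorem 2

Here $\Gamma$ is good and $G^-=E_0=0$. If $\mathrm{OPT}=0$, then $\Gamma=0$ and the first attempt returns. Assume $\mathrm{OPT}>0$.

*Correctness.* If $V\ge\Gamma$, then $\mathrm{OPT}\le V$. Otherwise, the algorithm returns only at a step with $z_t(V)>0$ and $Y_t\le z_t(V)$. Lemma 3 then gives

$$\mathrm{OPT}\le\Delta(\mathcal S_t)+m\lambda_t+z_t(V)=V.$$

In both cases $\Delta(\mathcal M)=\alpha_mV\ge\alpha_m\mathrm{OPT}$.

*Termination.* In each attempt, $\Xi\le1$ with probability at least $1-1/e$. Assume this event. We claim that every $V\in[\mathrm{OPT},\Gamma]$ with $\Delta(\mathcal M)\le\alpha_mV$ satisfies

$$Z(V)>0\qquad\text{and}\qquad Z(V)\ge3\sum_tY_t. \tag{7}$$

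For such a $V$, we have $R=V-\Delta(\mathcal M)\ge(1-\alpha_m)V\ge\mathrm{OPT}/4$. Lemma 2 gives

$$\frac V{28m}+\frac{G^+}e\le\frac{860}LZ(V).$$

Since $V/m\ge\lambda_0/43$, the left side is at least $(\lambda_0+G^+)/1204$. Hence $Z(V)\ge9N(\lambda_0+G^+)$, and part 2 of Lemma 3 proves (7).

By part 1 of Lemma 3, $Z(\mathrm{OPT})\le\sum_tY_t$. So (7) cannot hold at $V=\mathrm{OPT}$, and therefore $\Delta(\mathcal M)>\alpha_m\mathrm{OPT}$.

The algorithm's target $V=\Delta(\mathcal M)/\alpha_m$ thus exceeds $\mathrm{OPT}$. Either $V\ge\Gamma$ and the algorithm returns, or (7) applies. In the latter case, the scan fails with probability

$$\sum_{t:\,Y_t>z_t(V)}\frac{z_t(V)}{Z(V)}\le\frac{\sum_tY_t}{Z(V)}\le\frac13.$$

Each attempt therefore returns with probability at least $\frac23(1-1/e)>\frac25$. Attempts are independent, and each makes at most $L+2N$ queries. Both query bounds follow. ∎

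### F. Proof of Lemma 4

Write $\delta=\delta(x,\mathcal S)$. If $\nu<k$, the estimate is exact.

Otherwise, $q$ is the $k$-th smallest hash value of the union. A user with a smaller value appears in the sketch of every queried set that contains her. So $C$ counts the newly reached users among the $k-1$ users with the smallest values. These users form a uniform subset of the union, independent of $q$. Hence

$$\mathbb EC=\delta\,\frac{k-1}{\nu},\qquad \mathbb E[C(C-1)]=\delta(\delta-1)\frac{(k-1)(k-2)}{\nu(\nu-1)}.$$

The variable $q$ has the $\mathrm{Beta}(k,\nu-k+1)$ distribution, so

$$\mathbb Eq^{-1}=\frac{\nu}{k-1},\qquad \mathbb Eq^{-2}=\frac{\nu(\nu-1)}{(k-1)(k-2)}.$$

Multiplying gives $\mathbb E\hat\delta=\delta$ and $\operatorname{Var}\hat\delta=\delta(\nu-k+1)/(k-2)$. ∎

### G. Proof of Lemma 5

Given the past, the stage means are independent, with $\operatorname{Var}X_s\le16^{-s}\zeta^2$. Chebyshev's inequality gives

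$$\Pr[|X_s-\delta|\ge y]\le16^{-s}\zeta^2/y^2,\qquad \Pr[|X_s-\delta|\ge w_s]\le4^{-s}. \tag{8}$$

We also have $w_s\le c_s<2\zeta$ and $c_s+w_s=c_{s+1}-w_{s+1}$.

*Property (P1).* If $\delta-v>y$, then $X_s-\delta<-y$ for some $s$. Summing (8) gives the required tail. If $\delta>\lambda$, stage $s$ fails with probability at most $4^{-s}$, and these bounds sum to at most $1/3$.

*Property (P2).* The claim is trivial for $y<4\zeta$, so let $y\ge4\zeta$. Consider the probes made after exactly $i-1$ acceptances. At most one of them has any given index, and at most one accepts.

For a probe with $d$ stages, $v-\delta>y$ requires $X_s-\delta>y/2\ge w_s$ for every $s\le d$. Apply the first bound in (8) to stage $d$ and the second to the other stages. The probability is at most

$$\frac{4\zeta^2}{y^2}\,16^{-d}\,4^{-d(d-1)/2}.$$

Fewer than $16^d$ indices have $d$ stages. Summing over all indices gives at most $16\zeta^2/(3y^2)$.

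For the other tail, the events $\{v>\lambda\}$ and $\{v<\delta-y\}$ are either disjoint or together cover the probability space. In both cases, their intersection has probability at most the product of their probabilities. Thus, given the past,

$$\Pr[\text{accept and }\delta-v>y]\le\Pr[\text{accept}]\,\zeta^2/y^2.$$

Summing over these probes gives at most $\zeta^2/y^2$. The two tails together prove (P2).

*Cost.* Fix a probe of index $n$. Let $s_0$ be the least $s\ge1$ with $\lambda-\delta<c_s+w_s$, or $\infty$ if there is none. By (8), a stage $s<s_0$ passes with probability at most $4^{-s}$. The expected cost of the stages up to $s_0$ is therefore at most

$$b\sum_{s\ge1}16^s\,4^{-s(s-1)/2}<162b.$$

A stage $s>s_0$ has $\lambda-\delta<c_s-w_s$, so it fails with probability at most $4^{-s}$. The probability of reaching any such stage is thus at most $\frac32\Pr[\text{accept}]$. All stages together use at most $\frac{16}{15}16^db\le\frac{256}{15}nb$ samples.

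Given the past, the probe therefore costs at most $162b+26nb\Pr[\text{accept}]$ in expectation. The indices of the accepted probes sum to at most $Q$, so the expected total is at most $188bQ$. ∎

### H. Proof of Theorem 4

Let $T$ be the worst-case expected number of samples, which we may assume is finite. Form $m$ disjoint groups of $n=\lfloor N/m\rfloor\ge64$ candidates. In each group, give one independently and uniformly chosen *hidden* candidate the weight $g=8\epsilon$. Give all other candidates weight zero, and let $\Delta$ be the total weight.

By (1), the expected number of hidden candidates selected is at least $(1-1/e-1/8)m\ge m/2$. At most $m/8$ groups contain more than eight selected candidates. By Markov's inequality, the expected number of groups sampled more than $T'=8T/m$ times is at most $m/8$. Hence some fixed group satisfies all of the following with probability at least $1/4$:

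- its hidden candidate $J$ is selected;
- at most eight of its members are selected;
- it is sampled at most $T'$ times.

Modify the algorithm to stop with empty output whenever it would violate one of the last two conditions. It still selects $J$ with probability at least $1/4$.

Compare this with a null experiment in which $J$ has weight zero. There the run is independent of $J$. It selects $J$ with probability at most $8/n\le1/8$, and it samples $J$ at most $T'/n$ times in expectation. So the joint laws of $J$ and the run in the two experiments have total variation distance at least $1/8$.

With exact samples, the experiments agree until $J$ is sampled. Thus $T'/n\ge1/8$, which gives $T=\Omega(N)$.

For $\sigma>0$, use independent Gaussian noise of variance $\sigma^2$. By the chain rule, the relative entropy of the null experiment with respect to the original one is at most $T'g^2/(2n\sigma^2)$. Pinsker's inequality shows that it is at least $1/32$. Hence

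$$T\ge\frac{mn\sigma^2}{128g^2}=\Omega(N\sigma^2/\epsilon^2).$$

Both samplers are $\sigma$-samplers, so both bounds apply. ∎
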